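# Separating Tree Architectures in Finite Ensembles: A Sharp Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft trees with the same number of leaves at each depth behave identically in an infinite ensemble. We ask how far this agreement can persist in an ensemble of $M$ trees. For any two non-isomorphic architectures, we show that the moments of their predictions first differ at order $M^{1-\kappa}$, where $\kappa$ is the least number of root-to-leaf paths whose joint statistics tell the trees apart. A tree of depth $D$ can have $2^D$ such paths. Our main theorem is that $\kappa\le 2^{(D-1)/2}$ always holds, and that equality is attained for every odd $D$. For example, two different architectures of depth $9$ agree up to $O(M^{-15})$, and no two of that depth agree better. The theorem follows from a reconstruction result: a colouring of the $n$ leaves of a perfect binary tree is determined, up to automorphism, by its patterns on $\sqrt n$ leaves.

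## 1 Introduction

A *soft tree* is a decision tree with differentiable splits. An ensemble of many soft trees trained by gradient descent is described by its *Neural Tangent Kernel* (NTK) [6, 7]. Kanoh and Sugiyama [8] proved that the limiting kernel sees only the number of leaves at each depth. They illustrated this with two non-isomorphic trees of six leaves, whose training curves merge as the number $M$ of trees grows.

For neural networks, the kernel limit is the first term of an expansion in the inverse width [4, 5]. It is therefore natural to ask whether the coincidence found in [8] is the first of a sequence. *For how many orders in $1/M$ can two different architectures remain indistinguishable?*

This question leads to reconstruction under a group action, in the sense of Alon, Caro, Krasikov and Roditty [1]. Their general bound has order $\log|G|$. It gives nothing here, because the perfect binary tree with $n$ leaves has $2^{n-1}$ automorphisms. Exact answers are known for some abelian groups [10]. Maynard and Siemons [9] treat wreath products, but for a different invariant, which concerns recovering a set from its one-point deletions. Clifton et al. [3] count the subtrees spanned by $k$ leaves with path lengths forgotten, and place the required $k$ between order $\log n$ and $n-1$. We know of no earlier sublinear bound for the problem that arises here.

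Our contributions are as follows.

- **Each order in $1/M$ reveals exactly one more path.** The coefficient of $M^{-j}$ depends only on the statistics of $j+1$ paths (Theorem 2). The first statistic on which two trees differ is always visible (Theorem 3).

- **The number of paths needed obeys a square-root law.** Every architecture of depth at most $D$ is determined by the statistics of $\lfloor 2^{(D-1)/2}\rfloor$ paths (Theorem 4). This is our main result.

- **The law is sharp.** The six-leaf example of [8] begins a family that attains the bound at every odd depth (Proposition 1). For ensembles that mix $m$ architectures, the answer becomes $\Theta(\sqrt{2^D\log m})$ (Proposition 2).

## 2 Preliminary

### 2.1 Soft Trees

An *architecture* is a finite rooted tree in which every internal node has two children, taken up to isomorphism. We write $\bullet$ for a single leaf, and $AB=BA$ for the tree whose root has subtrees $A$ and $B$.

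Each internal node $v$ has a parameter $w_v\in\mathbb R^F$, and each leaf $\ell$ has a parameter $\pi_\ell\in\mathbb R$. With $\theta=(w,\pi)$, the tree outputs
$$f(x,\theta)=\sum_\ell\pi_\ell\,\mu_\ell(x,w),\qquad \mu_\ell(x,w)=\prod_{v\text{ above }\ell}\sigma(\pm w_v^\top x).$$
The sign is $+$ when $\ell$ lies in the left subtree of $v$. We use the decision function from the experiments of [8], namely $\sigma(u)=\frac12\operatorname{erf}(\alpha u)+\frac12$ with $\alpha>0$. It satisfies $\sigma(-u)=1-\sigma(u)$.

At step $t$, an ensemble outputs
$$\hat y_t(x)=M^{-1/2}\sum_{m=1}^M f(x,\theta_{m,t}).$$
All parameters start as independent standard Gaussians. They follow gradient descent with learning rate $\eta$ on the loss $\frac12\sum_{i=1}^N(\hat y(x_i)-y_i)^2$.

An *observable* $\Phi$ is a polynomial in finitely many outputs $\hat y_t(x)$, at any steps and any inputs. Examples are a prediction after $t$ steps and the squared error on a test set. We write $\mathbb E_T\Phi$ for its expectation when all trees have architecture $T$.

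### 2.2 Neural Tangent Kernel

Let $\mathcal Q(d)$ be the number of leaves at depth $d$. For a standard Gaussian vector $u$, put $\mathcal T=\mathbb E[\sigma(u^\top x)\sigma(u^\top x')]$ and $\dot{\mathcal T}=\mathbb E[\dot\sigma(u^\top x)\dot\sigma(u^\top x')]$.

**Theorem 1** ([8]). *As $M\to\infty$, the NTK at initialization converges in probability to*
$$\sum_d\mathcal Q(d)\left(d\,x^\top x'\,\mathcal T^{d-1}\dot{\mathcal T}+\mathcal T^d\right).$$

## 3 Theoretical Results

We first find the rate at which two given architectures merge, and then bound that rate over all architectures. The proofs are in the Appendix.

### 3.1 Path Statistics and Finite Ensembles

The *pattern* of a tuple of leaves $(\ell_1,\dots,\ell_k)$, with repetitions allowed, is the matrix $\mathbf d$ whose entry $d_{ij}$ is the depth of the last common ancestor of $\ell_i$ and $\ell_j$. It describes the union of the $k$ labelled paths up to isomorphism.

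Let $\mathcal Q_k^T(\mathbf d)$ be the number of tuples in $T$ with pattern $\mathbf d$. Then $\mathcal Q_1=\mathcal Q$, and $\mathcal Q_k$ determines $\mathcal Q_{k-1}$. For $T\ne T'$, define the *separation order*
$$\kappa(T,T')=\min\{k\ge1:\mathcal Q_k^T\ne\mathcal Q_k^{T'}\}.$$

**Theorem 2.** *Fix the training data, $\eta$ and an observable $\Phi$. For every $J\ge1$,*
$$\mathbb E_T\Phi=\sum_{j<J}a_j^T(\Phi)\,M^{-j}+O(M^{-J}).$$
*The coefficient $a_j^T(\Phi)$ is a polynomial in $\eta$, and it depends on $T$ only through $\mathcal Q^T_{j+1}$. In particular, $\mathbb E_T\Phi-\mathbb E_{T'}\Phi=O(M^{1-\kappa(T,T')})$.*

The exponent cannot be improved for any pair of architectures.

**Theorem 3.** *Let $k=\kappa(T,T')$ and $F\ge2k$. For almost all unit vectors $x'_1,\dots,x'_{2k}$, the observable $\Phi_t=\prod_i\hat y_t(x'_i)$ satisfies*
$$\lim_{M\to\infty}M^{k-1}\left(\mathbb E_T\Phi_t-\mathbb E_{T'}\Phi_t\right)\ne0$$
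*at $t=0$. For each training set and each $t\ge1$, the same holds for all but finitely many $\eta$.*

### 3.2 The Square-Root Law

**Theorem 4.** *Any two distinct architectures of depth at most $D$ satisfy*
$$\kappa(T,T')\le2^{(D-1)/2}.$$

Combining this with Theorem 3 gives the following.

**Corollary 1.** *Let $K=\lfloor2^{(D-1)/2}\rfloor$ and $F\ge2K$. If two trees of depth at most $D$ satisfy $\mathbb E_T\Phi-\mathbb E_{T'}\Phi=o(M^{1-K})$ for every observable, then they are isomorphic.*

The square root arises as follows. To distinguish two collections of trees, we pass to the collections of their children. If these still differ, no additional path is needed. If they coincide, we must look at two siblings at once, which may double the number of paths. A naive induction allows a doubling at every level. The proof shows that the cost averages to at most one doubling per two levels.

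## 4 Case Study: Architectures That Hide Longest

### 4.1 An Extremal Family

Start from $A_0=\bullet$ and $B_0=\bullet\bullet$, and define
$$A_{j+1}=(A_jA_j)(B_jB_j),\qquad B_{j+1}=(A_jB_j)(A_jB_j).$$
One step of this exchange, applied to caterpillars, appears in [3, Lemma 3.5]. The recursion also resembles the classical formula of quadratic size for parity.

**Proposition 1.** *The trees $A_j$ and $B_j$ are distinct, have depth at most $2j+1$, and satisfy $\kappa(A_j,B_j)=2^j$.*

Hence Theorem 4 is exact for odd $D$, and within a factor $\sqrt2$ for even $D$.

| Pair | Depth | Leaves | First difference |
|---|---|---|---|
| $A_1,B_1$ | 3 | 6 | $M^{-1}$ |
| $A_2,B_2$ | 5 | 24 | $M^{-3}$ |
| $A_3,B_3$ | 7 | 96 | $M^{-7}$ |
| $A_4,B_4$ | 9 | 384 | $M^{-15}$ |

The first row is the pair in Figure 3 of [8].

### 4.2 Mixed Ensembles

Suppose that each tree draws its architecture independently from a distribution $p$. Put $\mathcal Q_k^p=\sum_Tp(T)\mathcal Q_k^T$, and define $\kappa(p,p')$ as before.

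**Proposition 2.** *Theorems 2 and 3 hold for finitely supported distributions. If $p\ne p'$ together use at most $m$ architectures, all of depth at most $D$, then*
$$\kappa(p,p')\le(1+\sqrt2)\sqrt{2^{D-1}\log_2m}.$$
*For $D\ge1$ and $2\le m\le2^{2^D}$, some such pair has $\kappa(p,p')\ge\frac12\sqrt{2^{D-1}\log_2m}$.*

## 5 Discussions

**Reconstruction under a group action.** We prove Theorem 4 for arbitrary colourings of the $n=2^h$ leaves of a perfect binary tree (Lemma 5). Such a colouring is determined by the counts of its restrictions to at most $\sqrt n$ leaves, everything being taken up to automorphism. When $h$ is even, the recursion of Section 4.1 shows that this is exact already for two colours. The group in question is the Sylow $2$-subgroup of $S_n$.

**Scope.** Our statements concern moments after a fixed number of steps. Their constants depend on that number, on the data and on the depth. Theorem 3 needs enough input features, and we do not exclude faster merging in low dimension. We also leave open whether $\kappa\le\sqrt{2\mathcal L/3}$ for trees with at most $\mathcal L$ leaves and arbitrary depth. The extremal family attains this value for $j\ge1$.

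## 6 Conclusions

The leaf count of [8] is the first of a sequence of path statistics, one for each power of $1/M$. Distinct architectures can share a number of these statistics that is exponential in their depth. At odd depth $D$, the latest possible first difference occurs at exactly $2^{(D-1)/2}$ paths.

## References

[1] N. Alon, Y. Caro, I. Krasikov, Y. Roditty. Combinatorial reconstruction problems. *J. Combin. Theory Ser. B* 47, 153–161, 1989.

[2] K. Aomoto. Analytic structure of Schläfli function. *Nagoya Math. J.* 68, 1977.

[3] A. Clifton, É. Czabarka, A. Dossou-Olory, K. Liu, S. Loeb, U. Okur, L. Székely, K. Wicke. Decks of rooted binary trees. arXiv:2311.02255.

[4] E. Dyer, G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. *ICLR*, 2020.

[5] J. Huang, H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. *ICML*, 2020.

[6] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. *NeurIPS*, 2018.

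[7] R. Kanoh, M. Sugiyama. A neural tangent kernel perspective of infinite tree ensembles. arXiv:2109.04983.

[8] R. Kanoh, M. Sugiyama. Analyzing tree architectures in ensembles via neural tangent kernel. arXiv:2205.12904.

[9] P. Maynard, J. Siemons. On the reconstruction index of permutation groups: general bounds. *Aequationes Math.* 70, 225–239, 2005.

[10] L. Pebody. Set reconstruction on the hypercube. *Discrete Analysis* 2017:17.

## A Proofs

### A.1 Proof of Theorem 2

The power counting below is in the spirit of [4, 5].

**One tree.** A *contraction of weight $p$* is a product of $p$ derivative tensors $\nabla_\theta^{a}f(x,\theta)$, of any orders $a\ge0$ and at any inputs, with all indices summed in pairs. We claim that its expectation vanishes for odd $p$. For $p=2k$, we claim that it is a linear function of $\mathcal Q_k^T$ whose coefficients do not depend on $T$.

Expand each factor as $f=\sum_\ell\pi_\ell\mu_\ell$. This gives one term for each $p$-tuple of leaves. Orthogonal changes of $\theta$ preserve both contractions and the Gaussian law. The reflections $\pi_\ell\mapsto-\pi_\ell$ therefore show that a term has mean zero unless every leaf occurs an even number of times.

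Two tuples with the same pattern have isomorphic unions of paths. The isomorphism induces a signed permutation of the parameters on those paths, so the two terms have the same mean. Finally, the number of $2k$-tuples with a given pattern, in which every leaf occurs evenly, is a value of $\mathcal Q_k^T$. This proves the claim.

For a deterministic array $\lambda=(\lambda_{t,i})$, define
$$\theta_0=\theta,\qquad\theta_{t+1}=\theta_t+\sum_{i=1}^N\lambda_{t,i}\nabla f(x_i,\theta_t),\qquad G_{t,x}(\theta,\lambda)=f(x,\theta_t).$$
The function $G_{t,x}$ involves only the $\lambda_{t',i}$ with $t'<t$. All derivatives of $\sigma$ are bounded, so all derivatives of $G_{t,x}$ grow at most polynomially.

Let $Z_{t,x,\beta}(\theta)$ be the Taylor coefficient of $\lambda^\beta$ in $G_{t,x}$ at $\lambda=0$. By the chain rule and induction on $t$, it is a combination of contractions of weight $|\beta|+1$, with coefficients independent of $T$.

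**The ensemble.** Put $\varepsilon=M^{-1/2}$ and
$$Y_{t,x,\beta}=\varepsilon^{|\beta|+1}\sum_mZ_{t,x,\beta}(\theta_{m,0}).$$
By independence, a joint cumulant of $Y$'s of total weight $p$ equals $M^{1-p/2}$ times the corresponding cumulant of $Z$'s. The latter is zero for odd $p$, and is determined by $\mathcal Q_{p/2}^T$ for even $p$. Thus every mixed moment of the $Y$'s is a polynomial in $1/M$, whose coefficient of $M^{-j}$ is determined by $\mathcal Q_{j+1}^T$. In particular, the $Y$'s are bounded in every $L^q$ with $q<\infty$.

Gradient descent corresponds to $\lambda=\varepsilon r$, where $r_{t,i}=\eta(y_i-\hat y_t(x_i))$. Taylor's theorem gives
$$\Big|\hat y_t(x)-\sum_{|\beta|\le2J}r^\beta Y_{t,x,\beta}\Big|\le CM^{-J-1}\sum_m\big(1+\|\theta_{m,0}\|+\|r_{<t}\|\big)^C,$$
and only residuals from steps before $t$ occur. We now apply induction on $t$ and Hölder's inequality. Each output is a polynomial in $\eta$ and the $Y$'s, independent of $T$ and $M$, plus an error that is $O(M^{-J})$ in every $L^q$. The same is then true of $\Phi$, and taking expectations finishes the proof. ∎

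### A.2 Proof of Theorem 3

Let $\zeta$ be a centred Gaussian vector with correlation matrix $\rho\succ0$, and put $\tau_S(\rho)=\mathbb E\prod_{i\in S}\operatorname{sign}\zeta_i$. The next lemma uses the branching of spherical simplex volumes, a classical phenomenon [2]. We include a proof.

**Lemma 1.** *The functions $\tau_S$, for nonempty $S$ of even size, are algebraically independent on every nonempty open set of correlation matrices.*

*Proof.* For a $q\times q$ covariance matrix $\Sigma$, a rescaling shows that the positive orthant has probability
$$(2\pi)^{-q/2}(\det\Sigma)^{(q-1)/2}\int_{z>0}e^{-z^\top\operatorname{adj}(\Sigma)z/2}\,dz.\tag{A.1}$$
The integral is holomorphic near every $\Sigma\succ0$. It is also holomorphic near every $\Sigma\succeq0$ whose kernel is spanned by a strictly positive vector $v$, since $\operatorname{adj}\Sigma$ is then a positive multiple of $vv^\top$. In particular, $\tau_S$ is analytic wherever the submatrix $\rho_S$ is positive definite.

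Suppose that $R(\tau)=0$ is a nontrivial relation whose family $\mathcal F$ of variables is minimal. By analyticity, it holds on the convex set $\Omega$ of symmetric matrices with unit diagonal such that $\rho_A\succ0$ for all $A\in\mathcal F$. Choose $S\in\mathcal F$ maximal under inclusion, and put $q=|S|$. By minimality, the leading coefficient of $R$ in $\tau_S$ is nonzero on a dense subset of $\Omega$.

Let $e^0=(1,\dots,1)$ and $e^1=(-1,1,\dots,1)$, both indexed by $S$. For $j=0,1$, let $\rho(j)$ equal $(qI-e^je^{j\top})/(q-1)$ on $S$ and the identity elsewhere. The segment $\rho(t)$ between these matrices has three properties.

- For $0\le t\le1$, we have $\rho_A(t)\succ0$ whenever $A\not\supseteq S$.
- For $0<t<1$, we have $\rho_S(t)\succ0$.
- At $t=j$, the determinant of $\rho_S(t)$ has a simple zero, and the null vector has the signs of $e^j$.

These properties survive a small translation of the line, if the endpoints are moved to the nearby zeros of the determinant. We may therefore assume that the leading coefficient of $R$ is nonzero at some interior point.

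Expanding the indicator of an orthant gives
$$\tau_S(t)=\alpha_j(t)+(-1)^j2^q\Pr(e^j_i\zeta_i>0\text{ for all }i\in S),$$
where $\alpha_j$ is a linear combination of the $\tau_A$ with $A\subsetneq S$. Thus $\alpha_0<\tau_S<\alpha_1$ on $(0,1)$. The functions $\alpha_j$, and the coefficients of $R$ as a polynomial in $\tau_S$, are holomorphic near $[0,1]$.

Since $q$ is even, (A.1) shows that continuation around $t=j$ turns $\tau_S$ into $2\alpha_j-\tau_S$. Hence $\tau_S+2n(\alpha_1-\alpha_0)$ is a root of $R$ for every integer $n$. At the chosen interior point, a nonzero polynomial then has infinitely many roots, a contradiction. ∎

By the moment–cumulant formula and Section A.1,
$$\mathbb E_T\Phi_0-\mathbb E_{T'}\Phi_0=M^{1-k}\Delta,\qquad\Delta=\mathbb E_T\prod_if(x'_i,\theta)-\mathbb E_{T'}\prod_if(x'_i,\theta).$$
We show that $\Delta$ is not identically zero.

**A polynomial formula.** Take any law of $\xi\in\{\pm1\}^{2k}$ that is invariant under negation. Send $2k$ particles down $T$. At each node draw an independent copy of $\xi$, and send particle $i$ left if $\xi_i=1$. Let $\ell(i)$ be the leaf it reaches, and put $R_T=\mathbb E\prod_i\pi_{\ell(i)}$. The law of $\xi$ is an affine function of its even moments $\tau_S=\mathbb E\prod_{i\in S}\xi_i$, so $R_T$ is a polynomial in them.

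Now take $\xi_i=\operatorname{sign}(\sqrt2\alpha\,w^\top x'_i+n_i)$, where $w$ and the $n_i$ are independent standard Gaussians. Given $w$, the particles go left independently with probabilities $\sigma(w^\top x'_i)$. Therefore
$$\Delta=(R_T-R_{T'})(\tau(\rho)),\qquad\rho_{ij}=\frac{2\alpha^2}{1+2\alpha^2}\,x_i'^\top x'_j\quad(i\ne j).$$
Since $F\ge2k$, these matrices cover an open set. By Lemma 1, it suffices to find any symmetric law of $\xi$ for which $R_T\ne R_{T'}$.

**A separating law.** Only outcomes with an even number of particles in every leaf contribute. Those that occupy fewer than $k$ leaves contribute equally for $T$ and $T'$, because the $\mathcal Q_{k-1}$ agree.

Choose a pattern on which the $\mathcal Q_k$ differ. Its $k$ leaves are distinct. Let $\mathcal H$ be its *hierarchy*, the family of nonempty sets $\{i:\ell_i\text{ is at or below }v\}$ as $v$ ranges over the nodes. Each non-singleton $B\in\mathcal H$ has two children $B'$ and $B''$. If also $B\ne[k]$, fix an element $j(B)$ of the sibling of $B$.

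Name the particles $i^+$ and $i^-$ for $i\in[k]$. Given small positive numbers $(p_B)_{B\in\mathcal H}$, choose a set of particles as follows.

- With probability $p_{\{i\}}$, choose $\{i^+\}$.
- With probability $p_B$, for $|B|\ge2$, choose all $i^\pm$ with $i\in B'$, together with $j(B)^+$ if $B\ne[k]$.
- Otherwise choose the empty set.

Send the chosen particles in a uniformly random direction, and the others in the opposite direction.

Consider the group of all $i^\pm$ with $i\in C$, where $C\in\mathcal H$. It splits into two odd parts exactly when the unpaired chosen particle belongs to it, and such outcomes contribute zero. For $|C|\ge2$, the choice indexed by $C$ splits the group according to $C'$ and $C''$. Every other choice leaves it intact. The probability $q_C$ of staying intact therefore satisfies
$$1-q_{\{i\}}=p_{\{i\}}+\sum_{B:\,j(B)=i}p_B,\qquad1-q_C=p_C+\sum_{i\in C}(1-q_{\{i\}})\quad(|C|\ge2).$$
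These equations can be solved for $p$, so $q$ ranges over an open set.

A contributing outcome with $k$ occupied leaves has hierarchy $\mathcal H$. Its pattern is equivalent to the list $n=(n_C)$, where $n_C$ counts the internal nodes that group $C$ passes intact. Hence
$$R_T-R_{T'}=\prod_{|B|\ge2}\frac{p_B}2\;\sum_n\big(\mathcal Q_k^T-\mathcal Q_k^{T'}\big)(\mathcal H,n)\prod_{C\in\mathcal H}\Big(\frac{q_C}2\Big)^{n_C},$$
which is not identically zero.

Thus $\Delta$ is a nonzero analytic function on a connected product of spheres, so it is nonzero almost everywhere. For $t\ge1$, Theorem 2 shows that the limit in Theorem 3 is a polynomial in $\eta$. Its value at $\eta=0$ is $\Delta$, so it has finitely many zeros. ∎

### A.3 Proof of Theorem 4

**Colourings.** Fix a finite set of colours. Let $X_h$ be the set of colourings of the bottom nodes of the perfect binary tree of depth $h$, up to automorphism. Let $W_h$ be the real vector space with basis $X_h$. An element of $X_h$ is an unordered pair $AB$ of elements of $X_{h-1}$, so $W_h=\operatorname{Sym}^2W_{h-1}$.

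A function on $X_h$ has *degree at most $k$* if it is a linear combination of functions
$$A\mapsto\mathbb E_\gamma\prod_{b\in I}\phi_b(A(\gamma b)).$$
Here $I$ is a set of at most $k$ bottom nodes, the $\phi_b$ are functions of a colour, and $\gamma$ is a uniform automorphism. Such a $\gamma$ consists of a fair swap and two independent automorphisms of the halves. The functions of degree at most $k$ are therefore spanned by
$$AB\mapsto\tfrac12\big(\phi(A)\psi(B)+\phi(B)\psi(A)\big),\qquad\deg\phi+\deg\psi\le k.\tag{A.2}$$

For $\nu\in W_h$, let $\operatorname{ord}\nu$ be the least degree of a function whose linear extension is nonzero on $\nu$. Put $\operatorname{ord}0=\infty$. Nonzero vectors have order at most $2^h$. A vector has positive order exactly when its coefficients sum to zero.

Let $T$ have depth at most $D=h+1$, and place it inside the perfect tree of depth $D$. A node at depth $h$ either lies at or below a leaf of $T$, or is the parent of two leaves of $T$. Colour it with $D$ minus the depth of that leaf or those leaves. The resulting $\hat T\in X_h$ determines $T$. Moreover, $\widehat{AB}=\hat A\hat B$ when $A$ and $B$ are encoded one level lower.

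**Lemma 2.** $\kappa(T,T')=\operatorname{ord}(\hat T-\hat T')$. *The same holds for distributions on architectures.*

*Proof.* Run $k$ independent fair walks from the root down to depth $D$. The pattern $\mathbf d$ of the leaves of $T$ that they meet has law $2^{-\operatorname{tr}\mathbf d}\mathcal Q_k^T(\mathbf d)$. Let $\mathbf c$ record the colours and the common-ancestor depths of their positions at depth $h$.

The law of $\mathbf c$ given $\mathbf d$ does not depend on $T$, since the walks continue below the leaves by fair coins. The law of $\mathbf d$ given $\mathbf c$ does not depend on $T$ either, since $\mathbf d$ is determined by $\mathbf c$ and the last coins. So the $\mathcal Q_k$ agree exactly when the laws of $\mathbf c$ agree. Tuples of bottom nodes with given common-ancestor depths form a single orbit. Hence the laws of $\mathbf c$ agree exactly when all functions of degree at most $k$ agree. ∎

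**Notation.** For $\nu\in W_h$, put $\omega(\nu)=2^{-h/2}\operatorname{ord}\nu$, and let $|\nu|$ be the size of its support. A *dipole* is a difference of two distinct basis vectors. By Lemma 2, it suffices to prove that every dipole has $\omega\le1$.

For $h\ge1$, write $\nu=\sum_{A,B}S_{AB}\,AB$ with $S$ symmetric, and let $U\subseteq W_{h-1}$ be the row space of $S$. Define a linear map by $\partial(AB)=A+B$, and call $\nu$ *closed* if $\partial\nu=0$. Equivalently, every row of $S$ sums to zero. A dipole is never closed.

**Lemma 3.** *Let $0\ne\nu\in W_h$ with $h\ge1$.*

1. $\sqrt2\,\omega(\nu)\le\omega(\partial\nu)$.
2. *For each nonzero $u\in U$, some nonzero $v\in U$ satisfies $\sqrt2\,\omega(\nu)\le\omega(u)+\omega(v)$.*
3. $\operatorname{ord}(uv)=\operatorname{ord}u+\operatorname{ord}v$ *for nonzero $u,v\in W_{h-1}$.*
4. *Suppose that $\sqrt2\,\omega(\nu)>2t\ge0$, and let $L=\{z\in U:\omega(z)>t\}$. Then $\dim L\ge\frac12\dim U$, and $\nu$ vanishes in $\operatorname{Sym}^2(W_{h-1}/L)$.*

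*Proof.* The function (A.2) takes the value $\phi^\top S\psi$ on $\nu$.

For (1), take $\psi=1$.

For (2), choose $\psi$ of least degree with $\psi(u)\ne0$. Then $v=S\psi$ is nonzero. Choose $\phi$ of least degree with $\phi(v)\ne0$.

In (3), the lower bound follows from (A.2). If the two orders agree, take $\phi=\psi$ of that degree and nonzero on both vectors. If they differ, take least-degree witnesses for $u$ and for $v$. One of the two terms then vanishes and the other does not.

For (4), restrict to $U$ the functions of degree at most $2^{(h-1)/2}t$. These restrictions form the annihilator of $L$ in $U^*$. This subspace is totally isotropic for $\nu$, which is a nondegenerate form on $U^*$. Both claims follow. ∎

View the support of a closed $\nu\ne0$ as a graph with $m=|\nu|$ edges, loops allowed, and $V$ non-isolated vertices. The *size* of a row is its number of nonzero entries. Each of the $V$ rows has size at least two, and a row of size two is a multiple of a dipole. Also,
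$$\sum\text{row sizes}=2m-\#\text{loops}.\tag{A.3}$$
Hence $V\le m$. If $V=m$, the graph is a disjoint union of even cycles, each with alternating weights.

**Lemma 4.** *Let $\nu\ne0$ be closed.*

1. *If $m\le4$, then $\nu$ is a multiple of a product of two dipoles, or a multiple of $(AA-CC)-2(AB-BC)$ with $A,B,C$ distinct.*
2. *If $m=5$ and $V=4$, then $U$ consists of all zero-sum vectors on the four vertices.*
3. *If $\nu$ is integral, it is a sum of terms*
$$\sum_{i\in\mathbb Z/s}(A_i-A_{i+1})B_i=\sum_{i=1}^{s-1}(A_i-A_{i+1})(B_i-B_s).\tag{A.4}$$
*In each term, $s\ge2$, the $A_i$ are distinct, and the $B_i$ are distinct. The numbers $2s$ add up to $\|\nu\|_1$.*

*Proof.* (1) If $V=2$, then $\nu$ is a multiple of $(A-B)^2$. If $V=4$, the graph is a 4-cycle, which gives $(A-B)(C-D)$. If $V=3$, then $m=4$, and the graph is a triangle with one loop or a path with a loop at each end. These give $(A-B)(A-C)$ and the last vector, respectively.

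(2) A 4-cycle with one extra loop or chord is impossible, because the alternating sum of the row sums isolates the extra edge. By (A.3), two graphs remain: a path with a loop at each end, and a triangle with a pendant looped vertex. In both, the rows of size two span all zero-sum vectors.

(3) Count edges with multiplicity, and match positive with negative half-edges at each vertex. This decomposes $\nu$ into alternating closed walks. Split a walk whenever it revisits a vertex after an even number of steps. ∎

**The induction.** Define a nondecreasing function $g$ by the table

| $m$ | 1 | 2 | 3 | 4, 5 | 6 | 7, 8 | 9, 10 | 11–16 |
|---|---|---|---|---|---|---|---|---|
| $g(m)$ | $0$ | $1$ | $\sqrt2$ | $1+\frac1{\sqrt2}$ | $2$ | $\frac3{\sqrt2}$ | $1+\sqrt2$ | $2\sqrt2$ |

and by $g(m)=\sqrt2\,g(\lceil m/2\rceil)$ for $m\ge17$. Then
$$g(2m)\le\sqrt2\,g(m)\qquad(m\ge3).\tag{A.5}$$
This inequality fails at $m=2$, which is the case we need. We therefore also track the vectors on four points that exceed $\sqrt2$.

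**Lemma 5.** *The following hold for every $h\ge0$ and every nonzero $\nu\in W_h$.*

**(I)** $\omega(\nu)\le g(|\nu|)$.

**(II)** *Suppose that $|\nu|\le4$ and $\omega(\nu)>\sqrt2$. Then $\nu=a\delta_1+b\delta_2$ for dipoles with disjoint supports, where $ab\ne0$, $|a|\ne|b|$ and $\omega(\delta_i)\le1/\sqrt2$. Every vector on the support of $\nu$ outside $\operatorname{span}(\delta_1,\delta_2)$ has $\omega\le3/(2\sqrt2)$.*

**(III)** *Suppose that $h\ge1$, $\nu$ is closed and $|\nu|\le8$. Then $\omega(\nu)\le2$ in each of these cases:*

- *(a) $V\le5$;*
- *(b) $\nu=a\,\delta_1\delta_2+b\,\delta_3\delta_4$ for dipoles $\delta_i$;*
- *(c) $\nu$ is a multiple of an integral vector of $\ell^1$-norm at most $8$.*

*Proof.* For $h\le1$ we have $\omega\le\sqrt2$, and dipoles have order $1$ (use Lemma 3(1) when $h=1$). So all claims hold. Let $h\ge2$, and assume all claims at lower levels.

An integral vector of the form in (II) has $\ell^1$-norm at least $6$. So (II) implies
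$$\omega(z)\le\sqrt2\quad\text{for integral }z\ne0\text{ with }\|z\|_1\le4.\tag{A.6}$$

**Step 1: (III)(a).** Suppose that $\omega(\nu)>2$. Since $3/(2\sqrt2)+g(5)<2\sqrt2$, Lemma 3(2) shows that $U$ has no vector with $\omega\le3/(2\sqrt2)$. In particular, $U$ contains no dipole. The same lemma gives a nonzero $z\in U$ with $\omega(z)>\sqrt2$, so $V\ge4$.

Let $V=4$. A form of rank one would have ten edges, so $\dim U\ge2$. Apply (II) to $z$. Then $U$ contains either $\delta_1$ or a vector outside $\operatorname{span}(\delta_1,\delta_2)$. Both are impossible.

Let $V=5$. All rows have size at least three, so (A.3) forces $m=8$ and at most one loop. Up to naming the vertices $A,\dots,E$, there are two graphs:

- there is no loop, and the non-adjacent pairs are $AB$ and $CD$;
- there is a loop at $E$, and the non-adjacent pairs are $AB$, $CE$ and $DE$.

In both, rows $A$ and $B$ are supported on $\{C,D,E\}$. They are proportional, since otherwise their span would contain a dipole. So columns $A$ and $B$ are proportional too.

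In the second graph, a combination of rows $C$ and $D$ that vanishes at $A$ gives the dipole $C-D$. In the first graph, the row sums at $A,B,C,D$ give $S_{AE}+S_{BE}=S_{CE}+S_{DE}$, and the row sum at $E$ makes both sides zero. Columns $A$ and $B$ are then opposite, so row $C$ forces $S_{CE}=0$. Both conclusions are contradictions.

**Step 2: (III)(b) and (c).** Suppose that $\omega(\nu)>2$. Then $6\le V\le8$. Apply Lemma 3(4) with $t=\sqrt2$ to obtain $L$.

Since $1/\sqrt2+g(8)=2\sqrt2$, Lemma 3(2) shows that $U$ has no vector with $\omega\le1/\sqrt2$. By (II), a nonzero $z\in L$ with $|z|\le4$ is therefore a combination of two dipoles that are not in $U$. These dipoles are unique up to sign and order, because $|a|\ne|b|$. We conclude:

$(*)$ *$L$ meets trivially the span of any two dipoles of $U$. It also meets trivially the space of zero-sum vectors on any four points, if that space lies in $U$.*

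In case (b), the four dipoles cover at least six points. So either they are linearly independent, or two of them agree up to sign and the three distinct ones are disjoint. If the two that agree lie in different products, then $\nu=\delta v$ with $\delta$ a dipole and $|v|\le4$. Lemma 3(3) then gives $\sqrt2\,\omega(\nu)\le1+g(4)<2\sqrt2$, a contradiction.

Otherwise $\nu$ is nondegenerate on the span of the dipoles, so all four lie in $U$. None lies in $L$, and $a\delta_1\delta_2=-b\delta_3\delta_4$ modulo $L$. By unique factorization, after possibly exchanging $\delta_3$ and $\delta_4$, we have $\delta_3\parallel\delta_1$ and $\delta_4\parallel\delta_2$ modulo $L$. By $(*)$, these proportionalities hold exactly. Then $V\le4$, a contradiction.

In case (c), Lemma 4(3) and case (b) leave only a single term (A.4) with $s=4$. Thus, up to a scalar, $\nu=\sum_{i=1}^3u_iv_i$. Here the $u_i$ form a basis of the zero-sum space $U_A$ on the $A_i$, and the $v_i$ form a basis of the zero-sum space $U_B$ on the $B_i$.

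If the $u_i$ are independent modulo $L$, the relation $\sum u_iv_i=0$ forces $v_i=\sum_jK_{ij}u_j$ modulo $L$, with $K$ skew-symmetric. A skew-symmetric $3\times3$ matrix is singular. So $L$ meets $U_A$ or $U_B$ nontrivially, and by symmetry we may assume it meets $U_A$.

Since $V\ge6$, at least two of the $B_i$ are not among the $A_j$. Their rows give two independent dipoles $A_i-A_{i+1}$ in $U$. Hence $U\cap U_A$ is either the span of these dipoles or all of $U_A$. This contradicts $(*)$.

**Step 3: (II).** First let $\nu$ be closed. A product of two dipoles has $\omega\le\sqrt2$. So by Lemma 4(1), $\nu$ is a multiple of $\delta_1-2\delta_2$, where $\delta_1=AA-CC$ and $\delta_2=AB-BC$. Both $\partial\delta_i$ are nonzero multiples of $A-C$, so $\omega(\delta_i)\le1/\sqrt2$. A vector $u$ on this support that is not a multiple of $\nu$ has $\partial u\ne0$, supported on $\{A,B,C\}$. Thus $\omega(u)\le g(3)/\sqrt2=1$.

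Now let $\partial\nu\ne0$. Then $\omega(\partial\nu)>2$. We must have $\partial^2\nu=0$, since otherwise $2\omega(\nu)\le g(16)=2\sqrt2$. By (III)(a), the graph of $\partial\nu$ has at least six vertices.

Write $\nu=\sum c_iT_i$ over its support. The vector $\partial^2T_i$ is the sum of the four grandchildren of $T_i$. There are at most sixteen occurrences of at least six distinct grandchildren, so some grandchild $E$ occurs at most twice. Since $\partial^2\nu=0$, it occurs once in each of two trees, say $T_1$ and $T_2$, and $c_1=-c_2$. The coefficients sum to zero, so $\nu=a\delta_1+b\delta_2$ with $\delta_1=T_1-T_2$ and $\delta_2=T_3-T_4$, where the second term may be absent.

Apply (III) to $\partial\nu$. Part (c) excludes both $b=0$ and $|a|=|b|$. Next, $a\,\partial^2\delta_1=-b\,\partial^2\delta_2$. If both sides vanished, Lemma 4(3) would make each $\partial\delta_i$ a product of two dipoles, which part (b) excludes.

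So the $\partial^2\delta_i$ are nonzero integer multiples of one primitive integral vector $z$, and the two multipliers have different absolute values. Since $\|\partial^2\delta_i\|_1\le8$, we get $\|z\|_1\le4$. By (A.6), $\omega(\delta_i)\le\omega(z)/2\le1/\sqrt2$.

Finally, let $u=\sum u_iT_i$ lie outside $\operatorname{span}(\delta_1,\delta_2)$. If its coefficients have nonzero sum, then $\omega(u)=0$. Otherwise $u_1+u_2\ne0$, and this is the coefficient of $E$ in $\partial^2u$. Every grandchild occurs at least twice, so there are at most eight of them. Hence $\omega(u)\le g(8)/2=3/(2\sqrt2)$.

**Step 4: (I).** Put $m=|\nu|$. We may assume that the coefficients sum to zero. For $m=2$, apply Lemma 3(1) and (A.6) to the dipole. For $m=3$, use (II). For $m\ge4$ and $\partial\nu\ne0$, use Lemma 3(1) and (A.5).

It remains to treat closed $\nu$ with $m\ge4$. Let $r$ be the least row size. By Lemma 3(2) and (A.3),
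$$\sqrt2\,\omega(\nu)\le g(r)+g(V),\qquad2\le r\le V\le2m/r.\tag{A.7}$$

*Case $m=4,5$.* We need $\sqrt2\,\omega(\nu)\le1+\sqrt2$. If $V=3$, some entry of $S$ vanishes, so $r=2$ and (A.7) suffices. If $V=m$, the graph is a 4-cycle and Lemma 3(3) suffices.

Otherwise $m=5$ and $V=4$, so Lemma 4(2) applies. If all nonzero vectors of $U$ have $\omega\le\sqrt2$, use Lemma 3(2) with any dipole. If not, (II) provides a dipole of $U$ with $\omega\le1/\sqrt2$, and $1/\sqrt2+g(4)=1+\sqrt2$.

*Case $m=6$.* Either $V\le5$ or the graph is a 6-cycle. Apply (III)(a) or (III)(c).

*Case $m=7,8$.* We need $\sqrt2\,\omega(\nu)\le3$. Part (III) covers $V\le5$ and $V=m$. If $V=6$, then $r=2$ and (A.7) suffices. This leaves $m=8$ and $V=7$. Suppose that the bound fails there.

By (A.3), at least five rows are multiples of dipoles. They cannot all be multiples of one dipole $A-B$, since rows $A$ and $B$ would then have size at least five, contradicting (A.3). Two independent dipoles cover at most four of the seven vertices, so $\dim U\ge3$. Lemma 3(4) with $t=3/2$ gives $\dim L\ge2$.

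Lemma 3(2), applied to a dipole, gives a nonzero $v\in U$ with $\omega(v)>2$. Since $g(6)=2$, its support consists of all seven vertices. Since $g(14)=2\sqrt2$, it is closed. Its own graph $\Gamma$ has at least six vertices by (III)(a). It cannot have seven, because it would then be a union of even cycles.

Every $z\in L$ is supported on the edges of $\Gamma$. It is closed, since otherwise $\omega(z)\le g(6)/\sqrt2<3/2$. By the rank formula for the unsigned incidence matrix, the closed vectors on $\Gamma$ form a space of dimension $7-6+c$, where $c$ is the number of bipartite components. Every component has at least three edges, and a bipartite one has at least four. Thus $c=1$, and $L$ is this whole space.

The bipartite component is either a 4-cycle or all of $\Gamma$. A bipartite graph with six vertices and seven edges also contains a 4-cycle. So $L$ contains a product of two dipoles. Such a product has $\omega\le\sqrt2<3/2$, a contradiction.

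*Case $m\ge9$.* We check that $g(r)+g(V)\le\sqrt2\,g(m)$ in (A.7). For $r=2$, this follows from $g(m)\ge1+\sqrt2$. Let $r\ge3$.

- For $m\le10$, the sum is at most $\max\{g(3)+g(6),\,2g(5)\}=2+\sqrt2$.
- For $11\le m\le16$, it is at most $\max\{g(3)+g(10),\,g(5)+g(8)\}=1+2\sqrt2<4$.
- For $m\ge17$ and $r=3$, use $g(m)\ge2+\sqrt2$.
- For $m\ge17$ and $r\ge4$, the sum is at most $2g(\lceil m/2\rceil)=\sqrt2\,g(m)$.

This completes the induction. ∎

By Lemma 2 and Lemma 5(I) with $h=D-1$, we obtain $\kappa(T,T')\le g(2)\,2^{h/2}=2^{(D-1)/2}$. This proves Theorem 4. ∎

### A.4 Proof of Proposition 1

We identify trees with their colourings and argue by induction, starting from $\kappa(A_0,B_0)=1$. Put $P=A_jA_j$, $Q=B_jB_j$ and $R=A_jB_j$. Since $P\ne Q$, the trees $A_{j+1}=PQ$ and $B_{j+1}=RR$ are distinct. Their depth is at most $2j+3$. Moreover,
$$4(PQ-RR)=(P+Q-2R)(P+Q+2R)-(P-Q)^2.$$
Here $P+Q-2R=(A_j-B_j)^2$ and $P-Q=(A_j-B_j)(A_j+B_j)$. By Lemma 3(3), both terms on the right have order $2^{j+1}$. So $\kappa(A_{j+1},B_{j+1})\ge2^{j+1}$, and Theorem 4 gives equality. ∎

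### A.5 Proof of Proposition 2

Sections A.1 and A.2 use only that the trees are independent and identically distributed, and that single-tree moments are linear in the $\mathcal Q_k$. They therefore apply to mixed ensembles.

**Upper bound.** For $m\ge3$, put $G(m)=(1+\sqrt2)\sqrt{\log_2(m/2)}$. We show by induction on $h$ that $0<|\nu|\le m$ implies $\omega(\nu)\le G(m)$. The case $h=0$ is immediate, and $m=3$ follows from Lemma 5. Let $m\ge4$.

- If $\partial\nu\ne0$, use Lemma 3(1) and $G(2m)\le\sqrt2\,G(m)$.
- If $\nu$ is closed and $r=2$, use Lemma 3(2), the bound $\omega\le1$ for dipoles, and $1+G(m)\le\sqrt2\,G(m)$.
- If $\nu$ is closed and $r\ge3$, then $rV\le2m$ gives $G(r)^2+G(V)^2\le G(m)^2$. Hence $G(r)+G(V)\le\sqrt2\,G(m)$, and Lemma 3(2) applies.

Lemma 2 now gives the stated bound for $m\ge3$. The case $m=2$ follows from Lemma 5(I).

**Lower bound.** Put $h=D-1$ and $j=\min\{h,\lfloor\log_2\log_2m\rfloor\}$, so that $2^j\ge\frac12\log_2m$. By Proposition 1, some difference of two architectures of depth at most $D-j$ has order $2^{\lfloor(h-j)/2\rfloor}$. Square this difference $j$ times.

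The result is a nonzero zero-sum vector on at most $2^{2^j}\le m$ architectures of depth at most $D$. It is thus a multiple of $p-p'$ for two distributions on those architectures. By Lemma 3(3), its order is
$$2^{\,j+\lfloor(h-j)/2\rfloor}\ge2^{(h+j-1)/2}\ge\tfrac12\sqrt{2^h\log_2m}.$$
Lemma 2 completes the proof. ∎
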